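# Laplacian Eigenmaps from One Sparse Set of Pairs for All Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenmaps can be computed from a small random sample of the entries of a kernel matrix, provided the sample is independent of the data. We ask what it costs to give up this independence, so that one set of pairs serves every data set. Let $\tau$ be the regularization level, which is roughly the smallest average similarity to be resolved. For a fixed kernel matrix, about $\tau^{-1}$ measurements per point suffice. We show that for all Gaussian kernel matrices at once, in every dimension and at every bandwidth, the answer is $\tau^{-\sqrt2}$ up to logarithmic factors. A random set of $\Delta$ pairs per point recovers all of their regularized Laplacians with error $O\big((\Delta\tau^{\sqrt2})^{-1/2}\log^{5/2}\Delta\big)$, whatever the number of points. No other set of pairs and no other estimator improves on this by more than the logarithm. Below the threshold, two data sets can agree on every measured pair and have nearly orthogonal one-dimensional embeddings.

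## I. Introduction and Motivation

Spectral embedding methods such as Laplacian eigenmaps [1] start from the pairwise similarities of $n$ objects, and computing these is often the most expensive step. Levin and Lyzinski [2] showed that many of the similarities can be skipped. If each entry of the kernel matrix is measured with probability $p$, with unbiased noise, then a regularized embedding of the measurements is close to its clean counterpart.

Their analysis fixes the kernel matrix before drawing the pairs, and they name dependent occlusion as a problem needing new techniques. Here we consider dependence between the occlusion and the kernel matrix itself. It arises when the features that define the kernel are learned from the sampled pairs, when one list of pairs is reused across many candidate representations, and when a deterministic algorithm is wanted.

### A. Problem Description

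For points $x_1,\dots,x_n$ in a Euclidean space of any dimension, let
$$G_{ij}=\exp\{-\|x_i-x_j\|^2\},\qquad \mathcal K=G-I .$$
The matrix $G$ is positive semidefinite (PSD), and $\mathcal K$ is the hollow kernel matrix of [2]. Write $\mathcal G_n$ for the set of all such $\mathcal K$. Since the points can be rescaled, it includes every bandwidth.

A *mask* is a symmetric hollow matrix $A\in\{0,1\}^{n\times n}$ recording which pairs are measured. How sparse can a mask be if it is to recover the embedding of every $\mathcal K\in\mathcal G_n$?

### B. Our Model

First, the entries $A_{ij}$, $i<j$, are drawn independently with mean $p$. We put $\Delta=np$. Next, $\mathcal K\in\mathcal G_n$ is chosen, with arbitrary dependence on $A$. Finally we observe the entrywise product
$$Y=A\circ K. \tag{1}$$
Here $K$ is symmetric and, given $A$ and $\mathcal K$, its entries $K_{ij}\in[0,1]$, $i<j$, are independent with means $\mathcal K_{ij}$. The *noiseless case* is $K=\mathcal K$. When $\mathcal K$ does not depend on $A$, this is the model of [2].

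### C. Laplacian Eigenmaps

For a symmetric nonnegative matrix $W$ whose row sums form the diagonal matrix $D$, let $\mathcal L(W)=D^{-1/2}WD^{-1/2}$. The $d$-dimensional embedding consists of eigenvectors $2,\dots,d+1$ of $\mathcal L(W)$, with the eigenvalues in decreasing order.

Let $J$ be the all-ones matrix. As in [2], we compare $\mathcal L(Y+rJ)$ with $\mathcal L(p\mathcal K+rJ)$. We write $r=p\tau$ with $\tau\in(0,1]$, so the target is $\mathcal L(\mathcal K+\tau J)$.

If $W'$ is also symmetric and nonnegative, with row sums at most $t$ times those of $W$, then
$$\|\mathcal L(W+W')-\mathcal L(W)\|\le 3t. \tag{2}$$
Indeed, $\mathcal L(W+W')$ is $V\mathcal L(W)V$ plus a matrix of norm at most $t$, where $V$ is diagonal with entries in $[1-t,1]$. Thus the target is within $3t$ of $\mathcal L(\mathcal K)$ when every point has average similarity at least $\tau/t$. Narrow kernels require small $\tau$.

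### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $S,T\subset[n]$, let $W(S,T)=\sum_{i\in S,j\in T}W_{ij}$ and $\chi_S=\mathbf 1_S/\sqrt{|S|}$. The letters $C,c$ denote positive absolute constants whose values may change. Throughout,
$$M=(G+\tau J)/n,\qquad d_i=M(i,[n])\in[\tau,2],\qquad \gamma=2-\sqrt2 .$$
By (2), restoring the diagonal has little effect:
$$\|\mathcal L(M)-\mathcal L(\mathcal K+\tau J)\|\le 3/(n\tau). \tag{3}$$

### E. Roadmap

Section II reviews earlier work and Section III states the results. Section IV constructs the data sets that prove the lower bound, and Section V lists what remains open. The upper bound is proved in the Appendix.

## II. Related Work

### A. Embedding on a Budget

The bound in [2] applies to any fixed bounded kernel matrix, and it tends to zero when $\Delta\tau\gg\sqrt{n\log n}$ and the eigengap is constant. Fetaya, Shamir and Ullman [3] study uniform and adaptive sampling of a fixed similarity graph. Gaussian kernel graphs can also be sparsified through kernel density estimation [4], but there the retained pairs are chosen from the data. None of these works gives a set of pairs that is valid for all data sets.

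### B. Universal Sparsification and Matrix Completion

Sampling patterns valid for a whole class of matrices appear in matrix completion [5], [6]. The closest result to ours is due to Bhattacharjee et al. [7]. They show that a Ramanujan graph of degree $\Delta$ sparsifies every PSD matrix with entries in $[-1,1]$ to spectral error $O(n/\sqrt\Delta)$, and that this is optimal for sparse approximations. This error falls below the row sums $n\tau$ only when $\Delta\gtrsim\tau^{-2}$, and it does not by itself control the normalization in $\mathcal L$. They also improve the bound for PSD matrices with entries in $\{-1,0,1\}$.

We show that Gaussian kernels pass the $\tau^{-2}$ barrier, and we find their exact exponent. To our knowledge this question has not been considered before.

### C. Matrix Concentration

For a fixed $\mathcal K$, the matrix concentration argument of Oliveira [8] gives Laplacian error $O(\sqrt{\log n/(\Delta\tau)})$. Le, Levina and Vershynin [9] remove the logarithm for random graphs when $r$ is comparable to the largest edge probability. These bounds concern one matrix at a time, and Theorem 2 shows that the rate $(\Delta\tau)^{-1/2}$ cannot hold uniformly over $\mathcal G_n$.

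Several of our tools are borrowed. Lemma 2 is a relative-error bound of the kind known in learning theory [10]. Its proof combines the complexity bound for convex hulls of sign matrices [11] with random hyperplane rounding [12] and Maurey's sampling argument. The passage from sets to vectors through dyadic level sets follows [13], [14]. The main new ingredients are Lemma 1, its use in controlling the degrees, and the matching construction.

## III. Main Results

Assume $\Delta\ge2$, and set
$$\varepsilon=\frac{\log^{5/2}\Delta}{\big(\Delta\,\tau^{\sqrt2}\big)^{1/2}} .$$

**Theorem 1.** *Under model (1), the following holds with probability at least $1-C/n$. Suppose that $d$ consecutive eigenvalues of $\mathcal L(\mathcal K+\tau J)$ lie at distance at least $\delta>0$ from the others. Let $\mathcal X\in\mathbb R^{n\times d}$ hold corresponding orthonormal eigenvectors, and let $X$ hold those of $\mathcal L(Y+rJ)$ with the same indices. Then for some orthogonal matrix $O$,*
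$$\|X-\mathcal XO\|_F\le C\sqrt d\,\varepsilon/\delta .$$
*In the noiseless case, a single event of probability at least $1-C/n$ serves all $\mathcal K\in\mathcal G_n$.*

*Proof.* Insert the bound of Theorem 4 into Theorem 3. ∎

The exponent $\sqrt2$ cannot be improved by a better mask or a better estimator.

**Theorem 2.** *Let $\tau$ be smaller than a suitable absolute constant, and let $n\ge(\Delta/\tau)^3$. Let $A$ be any mask containing at most $n\Delta/2$ pairs.*

*(a) There are $\mathcal K_0,\mathcal K_1\in\mathcal G_n$ with $A\circ\mathcal K_0=A\circ\mathcal K_1$ and*
$$\|\mathcal L(\mathcal K_0+\tau J)-\mathcal L(\mathcal K_1+\tau J)\|\ge c\min\big\{1,(\Delta\tau^{\sqrt2})^{-1/2}\big\}.$$

*(b) If $\Delta\le\tau^{-\sqrt2}\log^{-4}(1/\tau)$, there are $\mathcal K_0,\mathcal K_1\in\mathcal G_n$ with $A\circ\mathcal K_0=A\circ\mathcal K_1$ and the following properties. The second eigenvalue of each $\mathcal L(\mathcal K_i+\tau J)$ is simple and at distance at least $\log^{-2}(1/\tau)$ from the other eigenvalues. The corresponding unit eigenvectors satisfy $|\langle v_0,v_1\rangle|\le0.01$.*

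*Proof.* See Section IV. ∎

**Remark 1.** By Theorem 1, all embeddings with the eigengap in part (b) are recovered with vanishing error as $\tau\to0$, once $\Delta\ge\tau^{-\sqrt2}\log^{10}(1/\tau)$. The threshold is therefore $\tau^{-\sqrt2}$ up to logarithms, even for one-dimensional embeddings.

We use the Davis–Kahan theorem in the following form.

**Theorem 3** ([15, Theorem 2]). *Let $H,\widehat H$ be symmetric, and suppose that $d$ consecutive eigenvalues of $H$ lie at distance at least $\delta$ from its other eigenvalues. If $\mathcal X$ and $X$ hold orthonormal eigenvectors of $H$ and $\widehat H$ with these indices, then $\|X-\mathcal XO\|_F\le 2^{3/2}\sqrt d\,\|\widehat H-H\|/\delta$ for some orthogonal $O$.*

It remains to control the Laplacian.

**Theorem 4.** *Under model (1), with probability at least $1-C/n$,*
$$\|\mathcal L(Y+rJ)-\mathcal L(\mathcal K+\tau J)\|\le C\varepsilon .$$
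*In the noiseless case this holds for all $\mathcal K\in\mathcal G_n$ simultaneously.*

*Proof.* See the Appendix. ∎

The loss relative to a fixed kernel comes from the degrees. Someone who knows the mask can arrange for most of the similarity leaving a small cluster to fall on unmeasured pairs. The next inequality limits how far this can go, because it forces a cluster to contain a point that is not much closer to anything than the cluster is as a whole.

**Lemma 1.** *Every nonempty $U\subset[n]$ contains an index $i$ such that, for all $j\in[n]$,*
$$G_{ij}\cdot\frac{G(U,U)}{|U|^2}\le\left(\frac{G(U,j)}{|U|}\right)^{2-\sqrt2}.$$

The exponent in Theorem 4 is $2-\gamma=\sqrt2$. The triangle inequality alone would give Lemma 1 with exponent $1/2$, and hence Theorem 4 with $3/2$ in place of $\sqrt2$.

## IV. Hard Data Sets

This section proves Theorem 2. All $o(1)$ terms refer to $\tau\to0$. By (3) and the assumption on $n$, we may work with $\mathcal L(M)$.

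### A. Construction

Put $L=\log(1/\tau)$, $q=\tau^{-1/\sqrt2}$, $a=\sqrt L\sin(\pi/8)$ and $b=\sqrt L\cos(\pi/8)$. Then
$$e^{-a^2-b^2}=\tau,\qquad e^{-2a^2}=e^{-(b-a)^2}=\tau q .$$
We use three further parameters.

- For part (a), $g=\beta=1$ and $\nu=\min\{1,(2000\Delta\tau^{\sqrt2})^{-1}\}$.
- For part (b), $g=\lceil\sqrt L\rceil$, $\beta=C_1g^3$ and $\nu=1$, with the constant $C_1$ chosen below.

In both cases, for small $\tau$,
$$2000\,\nu\beta^2g\,\Delta\tau^{\sqrt2}\le1. \tag{4}$$

Choose an even integer $k\in[q/(100\beta g),\,q/(50\beta g)]$ and a 3-regular graph on $[k]$ with spectral gap at least an absolute constant [16]. Let $e_\alpha,e'_\alpha$, $\alpha\in[k]$, be orthonormal vectors. For each edge $\{\alpha,\alpha'\}$, form the path of *sites*
$$b\Big(\cos\frac{\pi t}{2g}\,e_\alpha+\sin\frac{\pi t}{2g}\,e_{\alpha'}\Big),\qquad t=0,\dots,g .$$
There are $N\le3kg/2$ distinct sites.

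The *mass* of a group of points is its size divided by $n$. A *remote* location lies far out on a new coordinate axis. We treat its similarity to other locations as zero, which is harmless by continuity. The two data sets consist of four groups.

- $T$ has mass $m=1/(2N)$ at each site.
- $S=S_1\cup\dots\cup S_k$ has mass $\sigma=\nu\beta/q$, divided equally. The points of $S_\alpha$ lie at $ae'_\alpha$ in data set 0 and at $ae_\alpha$ in data set 1.
- In part (a), $Q$ has mass $m_Q=\tau e^{a^2}$ and lies at the origin. In part (b), it has mass $m_Q=\beta\tau/10$ and lies at one remote location.
- Each remaining point lies at its own remote location. These points form $R$.

Each site, each $S_\alpha$ and $Q$ receives at least $1/\tau$ points. Rounding the sizes down therefore changes the masses by factors $1+o(1)$.

The two kernel matrices differ only between $S_\alpha$ and the sites with nonzero $e_\alpha$-coordinate. We assign indices so that no such pair is measured. At least $n/2$ indices have mask degree at most $2\Delta$, and we choose $S$ among them. By (4), each $S_\alpha$ has at most $2\Delta\sigma n/k\le n/10$ mask neighbors.

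Now fill the sites one at a time. A site has at most two nonzero coordinates, so it must avoid at most $n/5$ neighbors, in addition to at most $(1/2+\sigma)n$ indices already used. This is always possible. The remaining indices go to $Q$ and $R$, and we have $A\circ\mathcal K_0=A\circ\mathcal K_1$.

By 3-regularity, all points of $S$ have the same degree, which we call $d_S^0$ in data set 0 and $d_S^1$ in data set 1. In data set 0, the regularization contributes $\tau$ and $T$ contributes $\tau/2$. The group $S$ contributes $\sigma(\tau q+O(1/k))=(1+o(1))\nu\beta\tau$. In part (a), $Q$ contributes a further $\tau$. In data set 1, the site $be_\alpha$ alone contributes $m\tau q$ to each point of $S_\alpha$, so
$$d_S^1\ge m\tau q\ge16\beta\tau . \tag{5}$$

### B. Effect on the Laplacian

In part (a), $d_S^0\le4\tau$ and $d_S^1\ge16\tau$. The degree in $Q$ is the same in both data sets:
$$d_Q=(1+o(1))\big(\tau+m_Q+\tfrac12e^{-b^2}+\sigma e^{-a^2}\big)\le4m_Q .$$
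Moreover,
$$\chi_S^\top\mathcal L(M)\chi_Q=\frac{\sqrt{\sigma m_Q}\,(e^{-a^2}+\tau)}{\sqrt{d_Sd_Q}} .$$
Since $\sigma e^{-2a^2}=\nu\tau$, the two values of this quantity differ by at least $(1-o(1))\sqrt\nu/8$. This proves (a).

### C. Effect on the Embedding

In part (b), we first show that $\mathcal L(M)$ is nearly block diagonal. Let $P_{ij}=M_{ij}/d_i$. The squared norm of the $U\times V$ block of $\mathcal L(M)$ is the spectral radius of $P_{UV}P_{VU}$, so it is at most $\max_{i\in U}P(i,V)$. This maximum is at most

- $(1+\beta)\tau/m\le\tau q$ for $(U,V)=(T,T^c)$,
- $\sigma$ for $(U,V)=(Q\cup R,S)$,
- $m_Q$ for $(U,V)=(R,Q)$.

Deleting the blocks between different groups thus changes $\mathcal L(M)$ by $O(\tau^{1/8})=o(1/\beta)$. We examine the four diagonal blocks.

*Block $T$.* The row sums of $P_{TT}$ place the top eigenvalue in $[1-\tau q,1]$. Eigenvectors with nonzero eigenvalue are constant on sites. Let $f$ be constant on sites and zero off $T$, with site values satisfying $\sum_sf_s=0$. The spectral gap of the 3-regular graph and Cauchy–Schwarz along each path give
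$$\sum_{s\sim s'}(f_s-f_{s'})^2\ge cg^{-2}\sum_sf_s^2,$$
where $s\sim s'$ ranges over consecutive sites. Consecutive sites are at distance at most $\pi/2$. Each site is orthogonal to all but $6g$ sites, so the degrees in $T$ are at most $6gm+e^{-2b^2}+(1+\beta)\tau\le7gm$. Hence
$$\frac{\frac12\sum_{i,j}M_{ij}(f_i-f_j)^2}{\sum_id_if_i^2}\ge\frac{c\,m^2g^{-2}}{7gm^2}=\frac{c'}{g^3},$$
with $c'$ absolute. Take $C_1=20/c'$. By the min-max principle, the second eigenvalue of this block is at most $1-20/\beta$.

*Block $S$.* In data set 0, $\chi_S$ is an eigenvector with eigenvalue $1-P(i,S^c)=1-(3/2+o(1))/\beta$, where $i\in S$. The other eigenvalues are at most $\sigma/(kd_S^0)=o(1)$. In data set 1, the block has norm at most $1/16+o(1)$ by (5).

*Block $Q$.* This block has rank one, with eigenvector $\chi_Q$ and eigenvalue $1-(10+o(1))/\beta$.

*Block $R$.* Its norm is at most $1/2+o(1)$.

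By Weyl's inequality, the second eigenvalue of each Laplacian is at distance at least $1/\beta\ge L^{-2}$ from the others. By Theorem 3, its eigenvector is within $o(1)$ of $\pm\chi_S$ in data set 0 and of $\pm\chi_Q$ in data set 1. These two vectors are orthogonal, which proves (b). ∎

**Remark 2.** Positive semidefiniteness alone does not give Theorem 4. Take $k=\lfloor1/(100\tau)\rfloor$ and use the inner product kernel. Put mass $1/(2k)$ at each $e_\alpha$, put mass $\tau/k$ at each $(e_0+e'_\alpha)/\sqrt2$, and give the other points new orthonormal vectors. Replacing $e'_\alpha$ by $e_\alpha$ raises the degree of the second group $S$ from about $3\tau/2$ to more than $35\tau$, and changes $\chi_S^\top\mathcal L(M)\chi_S$ by a constant. The same assignment of indices hides this change whenever $\Delta\le c\tau^{-2}$.

## V. Discussion

Requiring one set of pairs to serve all Gaussian kernel matrices raises the cost of Laplacian eigenmaps from about $\tau^{-1}$ to about $\tau^{-\sqrt2}$ measurements per point. Up to logarithms, the optimum is attained by the simple procedure of [2], which samples uniformly, fills in zeros and adds a constant. We have not determined the correct power of the logarithm.

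### A. Explicit and Adaptive Masks

Theorem 4 shows that good masks exist without constructing one. Theorem 2 concerns pairs chosen before any similarity is seen, and says nothing about adaptive choices.

### B. Other Data and Other Kernels

The hard data sets are high-dimensional, and their embeddings single out small clusters. Data of bounded dimension may admit a smaller exponent. For other kernels, the first step would be to find the best exponent in the analogue of Lemma 1.

## Appendix: Uniform Concentration of $\mathcal L(Y+rJ)$

We begin with the geometric inequality.

*Proof of Lemma 1.* Let $f(x)=|U|^{-1}\sum_{k\in U}e^{-\|x-x_k\|^2}$ and $\bar f=G(U,U)/|U|^2$. For $i,k\in U$ define
$$P_{ik}=\frac{G_{ik}}{|U|f(x_i)},\qquad \pi_i=\frac{f(x_i)}{|U|\bar f},\qquad v_i=\sum_{k\in U}P_{ik}(x_k-x_i).$$
Thus $v_i$ is the mean shift vector [17] at $x_i$. Expanding the square and applying Jensen's inequality,
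$$f(x)=f(x_i)e^{-\|x-x_i\|^2}\sum_kP_{ik}e^{2\langle x-x_i,x_k-x_i\rangle}\ge f(x_i)e^{-\|x-x_i\|^2+2\langle x-x_i,v_i\rangle}.$$
Since $2|\langle y,v\rangle|\le\|y\|^2/\sqrt2+\sqrt2\|v\|^2$ and $1+1/\sqrt2=1/\gamma$,
$$\log f(x)\ge-\gamma^{-1}\|x-x_i\|^2+\log f(x_i)-\sqrt2\,\|v_i\|^2. \tag{6}$$

The stochastic matrix $P$ is self-adjoint on $L^2(\pi)$, and its spectrum lies in $[0,1]$ because $G$ is PSD. Hence $(I-P)^2\preceq I-P$. Applying this to each coordinate of the points gives
$$\sum_i\pi_i\|v_i\|^2\le\frac12\sum_{i,k}\pi_iP_{ik}\|x_i-x_k\|^2=\frac1{2|U|^2\bar f}\sum_{i,k}G_{ik}\log\frac1{G_{ik}}\le\frac12\log\frac1{\bar f},$$
where the last step uses the convexity of $t\log t$. The same convexity gives $\sum_i\pi_i\log f(x_i)\ge\log\bar f$. So some $i\in U$ satisfies $\log f(x_i)-\sqrt2\|v_i\|^2\ge\gamma^{-1}\log\bar f$. For this $i$, take $x=x_j$ in (6). ∎

We turn to Theorem 4. Its left side is at most 2, so we may assume that $\Delta$ exceeds a large constant and that $\varepsilon\le1$. In particular, $\tau\ge1/\Delta$.

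Put $\ell=\log\Delta$ and $h(x,y)=(\sqrt x-\sqrt y)^2$. The function $\sqrt h$ is a metric. The function $h$ is convex and homogeneous of degree one, hence subadditive. We also have
$$|x-y|\le2\sqrt{x\,h(x,y)}+h(x,y), \tag{7}$$
$$|x-y|\le\sqrt{yz}+z\ \Longrightarrow\ h(x,y)\le4z, \tag{8}$$
the latter because $h(x,y)\le\min\{|x-y|,|x-y|^2/y\}$.

Write $G^\kappa$ for the matrix with entries $\min\{G_{ij},\kappa\}$.

**Lemma 2.** *With probability at least $1-C/n$, the mask has both of the following properties.*

*(i) $A(U,U)\le16|U|$ whenever $|U|\le n/\Delta^2$.*

*(ii) For every data set, every power of two $\kappa\in[1/\Delta,1]$ and all $S,T\subset[n]$,*
$$h\big((A\circ G^\kappa)(S,T),\,pG^\kappa(S,T)\big)\le C\ell^3\kappa\,(|S|+|T|).$$

*Proof.* For $1\le s\le n/\Delta^2$, the probability that some $s$ indices span at least $8s$ edges is at most
$$(en/s)^s\big(es\Delta/(16n)\big)^{8s}\le(s/n)^{3s}\le n^{-3}.$$
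This proves (i). It also proves (ii) when $|S\cup T|\le n/\Delta^2$, since both arguments of $h$ are then at most $16\kappa|S\cup T|$.

Assume from now on that $s=|S\cup T|>n/\Delta^2$. Give the pair $(i,j)$ weight $A_{ij}+p$. Except with probability $e^{-cn}$, the total weight is at most $3n\Delta\le3\Delta^3s$.

*Step 1: a short description of the data.* The matrix $(G_{ij}^{1/\ell})$ is again a Gaussian kernel matrix, so it is the Gram matrix of unit vectors $y_i$. Let $z_i$ be the sign of the inner product of $y_i$ with a common standard Gaussian vector, and let $\Theta=\mathbb E\,zz^\top$. The arcsine identity [12] gives $G_{ij}=\sin(\pi\Theta_{ij}/2)^\ell$. Define on $[-1,1]$
$$F(x)=\max\Big\{\Delta^{-3},\ \min\big\{1,\ \kappa^{-1}\sin(\pi x/2)_+^{\ell}\big\}\Big\}.$$
Then $|F(\Theta_{ij})-G^\kappa_{ij}/\kappa|\le\Delta^{-3}$. Wherever $F$ is not locally constant, $\sin(\pi x/2)\ge e^{-4}$. So $\log F$ is $C_0\ell$-Lipschitz for an absolute constant $C_0$.

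Let $\widehat\Theta$ be the average of $m=\lceil C\ell^3\rceil$ independent copies of $zz^\top$. Call $(i,j)$ bad if $|\widehat\Theta_{ij}-\Theta_{ij}|>1/(C_0\ell)$. By Hoeffding's inequality, each pair is bad with probability at most $\Delta^{-3}$. Hence, for some realization of $\widehat\Theta$, the bad pairs have total weight at most $3s$. Set
$$W_{ij}=eF(\widehat\Theta_{ij})\le e,\qquad\psi_{ij}(x)=\min\{F(x),W_{ij}\}.$$
On pairs that are not bad, $F(\Theta_{ij})\le W_{ij}\le e^2F(\Theta_{ij})$. Writing $\hat\mu=(A\circ G^\kappa)(S,T)/\kappa$ and $\mu=pG^\kappa(S,T)/\kappa$, we obtain
$$|\hat\mu-\mu|\le Z+6s,\qquad pW(S,T)\le C(\mu+s), \tag{9}$$
where
$$Z=\sup_{\Theta'}\Big|\sum_{i\in S,\,j\in T}(A_{ij}-p)\,\psi_{ij}(\Theta'_{ij})\Big|$$
and $\Theta'$ ranges over the convex hull of $\{zz^\top:z\in\{\pm1\}^n\}$.

*Step 2: a fixed description.* Fix $S,T,\kappa,\widehat\Theta$ and $t\in(0,1]$. Diagonal terms contribute at most $s$ to $Z$. Let $Z_1$ be the supremum restricted to terms with $i<j$. The terms with $i>j$ are handled in the same way.

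By symmetrization [18], $\mathbb Ee^{tZ_1}\le\mathbb Ee^{2tZ'}$. Here $Z'$ is defined like $Z_1$, with $\xi_{ij}A_{ij}$ in place of $A_{ij}-p$, for independent random signs $\xi_{ij}$. Condition on $A$, and let $V=\sum A_{ij}W_{ij}^2$, summed over the same pairs.

The function $\psi_{ij}$ is bounded by $W_{ij}$ and is $C_0\ell W_{ij}$-Lipschitz. The contraction principle [18, Theorem 4.12] states that 1-Lipschitz coordinate maps vanishing at zero increase the expected supremum of the absolute value of a Rademacher sum by at most a factor of 2. Subtracting $\psi_{ij}(0)$ and applying it gives
$$\mathbb E_\xi Z'\le\sqrt V+2C_0\ell\;\mathbb E_\xi\max_z\Big|\sum\xi_{ij}A_{ij}W_{ij}z_iz_j\Big|\le C\ell\sqrt{sV},$$
since the maximum is over at most $2^s$ subgaussian variables. The bounded differences inequality now yields
$$\mathbb E_\xi e^{2tZ'}\le\exp\{Ct\ell\sqrt{sV}+2t^2V\}\le\exp\{C\ell^2s+3t^2V\}.$$
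Because $tW_{ij}\le e$, we have $\mathbb Ee^{3t^2V}\le\exp\{Ct^2pW(S,T)\}$. By Markov's inequality, for any constant $C_2$ there is a $C$ such that
$$Z\le Ct\,pW(S,T)+C\ell^3s/t \tag{10}$$
except with probability $2e^{-C_2\ell^3s}$.

*Step 3: the union bound.* For each $s$ there are at most $(3e\Delta^2)^s$ pairs $(S,T)$ and $2^{ms}$ restrictions of $\widehat\Theta$ to $S\cup T$. There are $O(\ell^2)$ choices of powers of two $\kappa,t\in[1/\Delta,1]$. For large $C_2$, (10) therefore holds for all these choices except with probability
$$\sum_{s>n/\Delta^2}e^{-\ell^3s}\le C/n.$$
The last bound holds because either $n/\Delta^2\ge\sqrt n$ or $\ell\ge\frac14\log n$.

Since $\mu\le\Delta s$, we can take $t$ within a factor of two of $\min\{1,\sqrt{\ell^3s/\mu}\}$. Then (9) and (10) give $|\hat\mu-\mu|\le C(\sqrt{\mu\ell^3s}+\ell^3s)$, and (8) finishes the proof. ∎

Let $\widehat M=(Y+rJ)/\Delta$, with row sums $\hat d_i\ge\tau$. Let $D$ and $\widehat D$ be the diagonal matrices of the $d_i$ and $\hat d_i$.

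**Lemma 3.** *Put $\omega=C\ell^3/\Delta$ for a large enough $C$. With probability at least $1-C/n$, for all nonempty $S,T\subset[n]$,*
$$h\big(\widehat M(S,T),M(S,T)\big)\le\omega\,(|S|+|T|), \tag{11}$$
$$h\Big(\sum_{i\in S}\hat d_i,\ \sum_{i\in S}d_i\Big)\le\omega\Big(\frac n\Delta+\sum_{j=1}^n\max_{i\in S}G_{ij}\Big). \tag{12}$$
*In the noiseless case, this holds for all $\mathcal K\in\mathcal G_n$ on the event of Lemma 2.*

*Proof.* Regularization adds the same amount to both arguments of $h$, which cannot increase $h$. So it suffices to compare $Y$ with $pG$ and divide by $\Delta$.

Without noise, $Y=A\circ G$, and (11) is Lemma 2(ii) with $\kappa=1$. For (12), put $j$ in $T_\kappa$ if $\kappa$ is the least power of two that is at least $\max\{1/\Delta,\max_{i\in S}G_{ij}\}$. Then $G^\kappa=G$ on $S\times T_\kappa$, and subadditivity gives
$$h\big(Y(S,[n]),pG(S,[n])\big)\le C\ell^3\sum_\kappa\kappa\,(|S|+|T_\kappa|).$$
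This implies (12), because $G_{ii}=1$ gives $|S|\le\sum_j\max_{i\in S}G_{ij}$.

With noise, condition on $A$ and $\mathcal K$. Then $Y(S,T)$ is a sum of independent variables in $[0,2]$, with total mean $(A\circ G)(S,T)$. By Bernstein's inequality and (8),
$$\Pr\big[h\big(Y(S,T),(A\circ G)(S,T)\big)>Ct\big]\le2e^{-t}.$$
For (11) with $s=|S\cup T|>n/\Delta^2$, take $t=2\ell^3s$ and a union bound as in Step 3. For smaller $s$, use $0\le Y\le A$ entrywise and Lemma 2(i). For (12), take $t=2\ell^3(|S|+n/\Delta)$ and use $\binom ns\le e^{\ell s+n/\Delta}$ in the union bound. The total failure probability is at most $C/n$, and the triangle inequality for $\sqrt h$ completes the proof. ∎

The rest of the argument is deterministic and assumes (11) and (12). Note that $\ell^2\omega\tau^{\gamma-2}=C\varepsilon^2$. We first show that points with inaccurate degrees cannot be very similar to one another.

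**Lemma 4.** *Let $\eta\in(0,1]$ and $\theta\in[\tau,2]$. Suppose that on $B\subset[n]$ we have $\theta\le d_i\le2\theta$ and $|\hat d_i-d_i|\ge\eta d_i$, and that $\hat d_i-d_i$ has constant sign there. Then every $S\subset B$ satisfies*
$$M(S,S)\le C\omega\,\eta^{-2}\theta^{\gamma-1}|S|.$$

*Proof.* For nonempty $S'\subset B$, (12) gives
$$c\,\eta^2\theta|S'|\le\omega\Big(\frac n\Delta+\sum_j\max_{i\in S'}G_{ij}\Big). \tag{13}$$
Taking $S'=B$ and using $G_{ij}\le1$, we get $\tau|B|/n\le C\omega\eta^{-2}$. This handles the term $\tau J/n$ in $M$.

For the term $G/n$, choose a nonempty $S\subset B$ maximizing $\rho=G(S,S)/|S|$. Let $S'$ consist of those $i\in S$ for which
$$G_{ij}\le\frac{4|S|}\rho\Big(\frac{G(S,j)}{|S|}\Big)^\gamma\quad\text{for all }j, \tag{14}$$
and let $U=S\setminus S'$.

Suppose $G(U,U)\ge G(S,S)/4$. Then Lemma 1 gives an $i\in U$ with $G_{ij}\le4|U|^{2-\gamma}G(S,j)^\gamma/(\rho|S|)$ for all $j$. This $i$ satisfies (14), a contradiction. Hence $G(U,U)<G(S,S)/4$.

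Since $G$ is PSD, $\sqrt{G(S,S)}\le\sqrt{G(S',S')}+\sqrt{G(U,U)}$, and so $G(S',S')\ge G(S,S)/4$. The maximality of $\rho$ then forces $|S'|\ge|S|/4$. By (14) and the concavity of $x^\gamma$,
$$\sum_j\max_{i\in S'}G_{ij}\le\frac{4n|S|}\rho\Big(\frac{G(S,[n])}{n|S|}\Big)^\gamma\le\frac{4n|S|}\rho(2\theta)^\gamma .$$
The right side exceeds $n/\Delta$, because $\rho\le|S|$ and $\theta\ge1/\Delta$. Now (13) gives $\rho/n\le C\omega\eta^{-2}\theta^{\gamma-1}$. ∎

Write $\|u\|_M=\|M^{1/2}u\|$. Since $M$ has nonnegative entries, $\|u\|_M\le\|v\|_M$ whenever $|u|\le v$ entrywise.

**Lemma 5.** $\|M^{1/2}(\widehat D^{-1/2}-D^{-1/2})\|\le C\varepsilon$.

*Proof.* Let $\eta_i=\min\{1,|\hat d_i-d_i|/d_i\}$. Both degrees are at least $\tau$, so $|\hat d_i^{-1/2}-d_i^{-1/2}|\le\eta_i/\sqrt\tau$.

Suppose $\eta_i\ge\eta$ on a set $S$. Split $S$ by the sign of $\hat d_i-d_i$ and by the ranges $[2^k\tau,2^{k+1}\tau)$ of $d_i$. Since $\gamma<1$, the bounds from Lemma 4 form a geometric series, and
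$$\|\mathbf 1_S\|_M\le C\eta^{-1}\sqrt{\omega\tau^{\gamma-1}|S|}. \tag{15}$$

Given a unit vector $u$, let $w_i=\max\{|u_i|,n^{-1/2}\}$, so that $\|w\|^2\le2$. We bound $\|(\eta_iw_i)_i\|_M$. Coordinates with $\eta_i<1/\Delta$ contribute at most $C/\Delta$, since $\|M\|\le2$. So do those with $w_i>\Delta/\sqrt n$, since their sum is at most $2\sqrt n/\Delta$ and $M_{ij}\le2/n$.

The other coordinates fall into $O(\ell^2)$ classes, on each of which $\eta_i$ and $w_i$ vary by at most a factor of two. By (15), a class $S$ contributes at most $C\sqrt{\omega\tau^{\gamma-1}}\,\|w\circ\mathbf 1_S\|$. By Cauchy–Schwarz, the classes together contribute at most $C\ell\sqrt{\omega\tau^{\gamma-1}}$. Dividing by $\sqrt\tau$ gives the claim. ∎

**Lemma 6.** $\|\widehat D^{-1/2}(\widehat M-M)\widehat D^{-1/2}\|\le C\varepsilon$.

*Proof.* Let $E=\widehat M-M$, and take $u$ with $\sum_i\hat d_iu_i^2=1$, so that $\|u\|^2\le1/\tau$. Let $S_k=\{i:2^{k-1}<|u_i|\le2^k\}$. By symmetry, it suffices to bound the contributions to $u^\top Eu$ of the blocks $S_k\times S_l$ with $k\ge l$.

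First suppose $2^{k-l}\le1/\varepsilon$. The block contributes at most $4\cdot2^{k+l}\max|E(S,T)|$ in absolute value, where the maximum is over $S\subset S_k$ and $T\subset S_l$. Put $x=\widehat M(S_k,S_l)$ and $y=\omega(|S_k|+|S_l|)$. By (7) and (11),
$$2^{k+l}|E(S,T)|\le2^{k+l}(2\sqrt{xy}+y)\le\varepsilon4^kx+2\cdot4^ly/\varepsilon .$$
The difference $k-l$ takes $O(\ell)$ values. These blocks therefore contribute at most $C\varepsilon+C\ell\omega/(\tau\varepsilon)\le C\varepsilon$ in total.

In the remaining blocks, $|u_j|\le2\varepsilon|u_i|$, and we bound $\widehat M$ and $M$ separately. The entries of $\widehat M$ contribute at most $2\varepsilon$. Let $B=\{i:\hat d_i<d_i/4\}$. The rows of $M$ outside $B$ contribute at most $8\varepsilon$. The rows in $B$ contribute at most
$$\big\||u|\circ\mathbf 1_B\big\|_M\,\big\||u|\big\|_M .$$
Write $|u|=\widehat D^{-1/2}v$ with $\|v\|=1$. Since $\|M^{1/2}D^{-1/2}\|=1$, Lemma 5 bounds the second factor by $1+C\varepsilon$. On $B$ we have $\hat d_i^{-1/2}\le2(\hat d_i^{-1/2}-d_i^{-1/2})$, so Lemma 5 bounds the first factor by $C\varepsilon$. ∎

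To finish, Lemma 5 and $\|M^{1/2}D^{-1/2}\|=1$ give
$$\|\widehat D^{-1/2}M\widehat D^{-1/2}-\mathcal L(M)\|\le C\varepsilon .$$
Together with Lemma 6, this shows $\|\mathcal L(\widehat M)-\mathcal L(M)\|\le C\varepsilon$. Now $\mathcal L(\widehat M)=\mathcal L(Y+rJ)$, and the error in (3) is at most $3/(\Delta\tau)\le3\varepsilon$. Theorem 4 follows. ∎

## References

[1] M. Belkin and P. Niyogi, "Laplacian eigenmaps for dimensionality reduction and data representation," *Neural Computation*, 2003.

[2] K. Levin and V. Lyzinski, "Laplacian eigenmaps from sparse, noisy similarity measurements," arXiv:1603.03972.

[3] E. Fetaya, O. Shamir and S. Ullman, "Graph approximation and clustering on a budget," arXiv:1406.2602.

[4] A. Bakshi, P. Indyk, P. Kacham, S. Silwal and S. Zhou, "Sub-quadratic algorithms for kernel matrices via kernel density estimation," arXiv:2212.00642.

[5] E. Heiman, G. Schechtman and A. Shraibman, "Deterministic algorithms for matrix completion," *Random Structures & Algorithms*, 2014.

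[6] S. Bhojanapalli and P. Jain, "Universal matrix completion," *ICML*, 2014.

[7] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. P. Woodruff, "Universal matrix sparsifiers and fast deterministic algorithms for linear algebra," arXiv:2305.05826.

[8] R. I. Oliveira, "Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges," arXiv:0911.0600.

[9] C. M. Le, E. Levina and R. Vershynin, "Concentration and regularization of random graphs," arXiv:1506.00669.

[10] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NIPS*, 2010.

[11] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

[12] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.

[13] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs," *Random Structures & Algorithms*, 2005.

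[14] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

[15] Y. Yu, T. Wang and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 2015.

[16] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[17] K. Fukunaga and L. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Inform. Theory*, 1975.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
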